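# Optimal Noise Bounds for Backward Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ament and Gomes (2021a) proved that Backward Regression recovers the support of a sparse vector whenever the noise is below $\sigma/\sqrt{2(2-\sigma^2)}$ times its smallest non-zero magnitude, where $\sigma$ is the smallest singular value of the column-normalized matrix. We raise this constant to $\sigma\sqrt{1+\sigma}/2$ and show that the new value is optimal for every $\sigma$. We also determine the optimal constant for certifying a solution of the subset selection problem. Our recovery bound further adapts to the support. It is within a factor of two of the algorithm's true noise tolerance on every instance, whereas the earlier bound can be off by an arbitrarily large factor. Unless P = NP, no bound computable in polynomial time achieves a constant factor below two. Finally, we show that the order of the bound cannot be improved even for Gaussian noise.

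## 1. Introduction

Given a matrix $\Phi\in\mathbb R^{n\times m}$ with columns, or features, $\varphi_i$ and a target $y$, the subset selection problem is
$$\min_{|\mathcal A|=k}\|r_{\mathcal A}\|, \tag{1.1}$$
where $r_{\mathcal A}$ is the least-squares residual of $y$ on the features in $\mathcal A$ and $\|\cdot\|$ is the Euclidean norm. In the related recovery problem, $y=\Phi x+\epsilon$ for a vector $x$ whose support $\mathcal S$ has size $k$, and the goal is to find $\mathcal S$.

Backward Regression (BR) is a classical greedy method for both problems. It starts with all features active and deletes a minimizer of $\|r_{\mathcal A\setminus i}\|$ from the active set $\mathcal A$ until $k$ features remain. For a matrix with unit columns and smallest singular value $\sigma>0$, the main optimality theorem of Ament and Gomes (2021a) states that BR recovers $\mathcal S$ if
$$\|\epsilon\|<\frac{\sigma}{\sqrt{2(2-\sigma^2)}}\,\min_{i\in\mathcal S}|x_i|. \tag{1.2}$$
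The same condition on the optimal residual ensures that BR solves (1.1). Unlike the guarantee of Couvreur and Bresler (2000), condition (1.2) is easy to evaluate, and we know of no later improvement. We ask how strong an efficiently computable guarantee for BR can be.

**Contributions.** In Section 3, we prove a recovery bound that is never weaker than (1.2), is strictly stronger for every non-orthogonal matrix, and can be stronger by an unbounded factor. It approximates the true noise tolerance of BR within a factor of two. For subset selection, we obtain a larger constant, and our condition certifies that a candidate subset is optimal rather than assuming it.

In Section 4, we prove that these results are best possible in three senses. Both constants are optimal for every $\sigma\in(0,1]$. Improving the factor of two is NP-hard. Under standard Gaussian noise, BR can discard a feature whose $z$-statistic in the full model is about $\sqrt m/4$, so random noise can be as harmful as adversarial noise, up to a constant. All proofs are in the appendix.

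## 2. Relevant Work

**Backward Regression.** Couvreur and Bresler (2000) showed that BR succeeds if the noise is smaller than the distance from the noiseless target to each of exponentially many decision boundaries. Ament and Gomes (2021b) replaced this minimum by the explicit constant $\sigma/2$, which they later raised to (1.2). These arguments compare one relevant feature with one irrelevant feature at each step. Theorem 3.2 follows the same scheme and solves the resulting extremal problem exactly. The bound of Couvreur and Bresler has been postulated to be NP-hard to compute (see Ament and Gomes, 2021b). Theorem 4.2 concerns the true tolerance instead, and so limits all efficiently computable bounds at once.

**Forward algorithms.** Sharp recovery conditions are known for Orthogonal Matching Pursuit and Forward Regression (Tropp, 2004; Soussen et al., 2013; Wen et al., 2017). They restrict the correlations between features even in the absence of noise, and they do not apply to BR.

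**Optimality certificates.** Problem (1.1) is NP-hard (Natarajan, 1995). Gribonval et al. (2006) and Huo and Ni (2007) gave a posteriori optimality tests based on sparse eigenvalues and the largest correlations of the residual with the features. A test based on a semidefinite relaxation is due to d'Aspremont et al. (2008). These tests use different information from Theorem 3.4, and they do not predict the output of BR.

**Selection effects.** Leamer (1975) showed that deleting a variable cannot reverse the sign of a more significant one. Berk et al. (2013) constructed designs in which a search over all submodels inflates a $t$-statistic by order $\sqrt m$. Theorem 4.3 draws on both ideas and shows that the greedy path of BR can produce an effect of this size.

## 3. Backward Regression

### 3.1 Theoretical Preliminaries

Unless stated otherwise, $\Phi$ has full column rank and $1\le k<m$. We say that BR *recovers* $\mathcal S$ if it returns $\mathcal S$ however ties are broken.

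**Definition 3.1 (Noise tolerance).** $R(\Phi,x)$ is the infimum of $\|\epsilon\|$ over all $\epsilon$ for which BR does not recover $\mathcal S$ from $\Phi x+\epsilon$.

Let $P=\Phi\Phi^+$ be the projector onto the column space, and let $\psi_i$ be the rows of $\Phi^+$. The number
$$d_i=1/\|\psi_i\|$$
is the distance from $\varphi_i$ to the span of the other features, and $d_i\ge\sigma=\sigma_{\min}(\Phi)$. For unit columns, $d_i^{-2}$ is the variance inflation factor.

For $i\in\mathcal A$, let $\psi_i^{\mathcal A}$ be the component of $\psi_i$ orthogonal to all $\psi_j$ with $j\notin\mathcal A$. These vectors lie in the span of the active features and are biorthogonal to them, so they are the rows of $\Phi_{\mathcal A}^+$. Put $d_i^{\mathcal A}=1/\|\psi_i^{\mathcal A}\|\ge d_i$ and $u_i^{\mathcal A}=d_i^{\mathcal A}\psi_i^{\mathcal A}$.

Deleting feature $i$ removes exactly the direction $u_i^{\mathcal A}$ from the active span. Hence $\|r_{\mathcal A\setminus i}\|^2-\|r_{\mathcal A}\|^2=z_i^2$, where $z_i=|\langle u_i^{\mathcal A},y\rangle|$. This is the standard deletion formula (Reeves, 1999). We call $z_i$ the *score* of feature $i$, so that BR deletes a feature of smallest score. If $\mathcal S\subset\mathcal A$, then
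$$z_i=|x_id_i^{\mathcal A}+\langle u_i^{\mathcal A},\epsilon\rangle|. \tag{3.1}$$

### 3.2 Support Recovery

In the rest of Section 3, the columns of $\Phi$ have unit norm. Our main result is the following.

**Theorem 3.2.** *Let*
$$c(\sigma)=\frac{\sigma\sqrt{1+\sigma}}{2},\qquad B=\min_{i\in\mathcal S}\ |x_i|\max\left\{c(\sigma),\ \frac{d_i}{\sqrt{2(2-\sigma^2)}}\right\}.$$
*Then BR recovers $\mathcal S$ whenever $\|P\epsilon\|<B$. Moreover,*
$$B\le R(\Phi,x)\le\min_{i\in\mathcal S}|x_i|d_i<2B.$$

Either term of the maximum suffices to recover the guarantee (1.2). The first is strictly larger than the constant in (1.2) for $0<\sigma<1$, because
$$(1+\sigma)(2-\sigma^2)-2=\sigma(1-\sigma)(2+\sigma).$$

The second term can change the order of the bound. Suppose that the relevant features are orthonormal and orthogonal to two nearly parallel irrelevant ones. As these two approach each other, (1.2) tends to zero, while $B\ge\min_{i\in\mathcal S}|x_i|/2$. A large gain also occurs for typical matrices. For a column-normalized square Gaussian matrix, $\sigma$ is of order $1/m$ (Edelman, 1988) and each $d_i$ is of order $1/\sqrt m$. For a fixed support, the gain is then of order $\sqrt m$.

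For underdetermined systems, Theorem 3.2 applies to any linearly independent superset of $\mathcal S$ produced by a forward stage. There is also a sharp form in terms of the Babel function of Tropp (2004),
$$\mu_1(q)=\max_{|\mathcal I|=q}\ \max_{i\notin\mathcal I}\ \sum_{j\in\mathcal I}|\langle\varphi_i,\varphi_j\rangle|.$$

**Corollary 3.3.** *Let $\Phi$ have any rank, let $\mathcal S\subsetneq\mathcal A$, and suppose that $\mu_1=\mu_1(|\mathcal A|-1)<1$. Then BR started from $\mathcal A$ recovers $\mathcal S$ if*
$$\|\epsilon\|<\sqrt{(1-\mu_1)/2}\ \min_{i\in\mathcal S}|x_i|.$$
*The constant is optimal for every $\mu_1\in[0,1)$.*

This removes the factor $(1+\mu_1)^{-1/2}$ from the corresponding corollary of Ament and Gomes (2021a).

### 3.3 Subset Selection

A least-squares residual is orthogonal to the selected features, and this permits a larger constant. The function $s\mapsto s^2(2-s)$ increases from $0$ to $1$ on $[0,1]$, so we may define
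$$c_\perp(\sigma)=\sigma\,\frac{\sqrt{1+s-s^2}}{2-s},\qquad\text{where } s\in(0,1]\text{ solves } s^2(2-s)=\sigma^2. \tag{3.2}$$

**Theorem 3.4.** *Let $y$ be arbitrary, and let $\mathcal S$ be any set of $k$ features, with least-squares coefficients $x_i$. If*
$$\|Pr_{\mathcal S}\|<c_\perp(\sigma)\min_{i\in\mathcal S}|x_i|,$$
*then $\mathcal S$ is the unique solution of (1.1), and BR returns it.*

The condition is easy to check, since $\|Pr_{\mathcal S}\|^2$ is the residual sum of squares of $\mathcal S$ minus that of the full model. We always have $c_\perp>c$, because
$$\frac{4c_\perp^2}{\sigma^2}=1+\frac{s(8-5s)}{(2-s)^2}\ge1+2s>1+\sigma.$$
The table compares the three constants.

| $\sigma$ | 0.25 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|
| Constant in (1.2) | 0.127 | 0.267 | 0.442 | 0.707 |
| $c(\sigma)$, recovery | 0.140 | 0.306 | 0.496 | 0.707 |
| $c_\perp(\sigma)$, subset selection | 0.148 | 0.347 | 0.613 | 1 |

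## 4. Optimality of the Guarantees

### 4.1 The Constants

Neither constant can be increased at any value of $\sigma$.

**Theorem 4.1.** *Let $\sigma\in(0,1]$.*

1. *For every $c'>c(\sigma)$, there are a matrix with unit columns and smallest singular value $\sigma$, a vector $x$ whose non-zero entries equal one, and a perturbation with $\|\epsilon\|<c'$ such that every run of BR fails and $\mathcal S$ does not solve (1.1).*
2. *For every $c'>c_\perp(\sigma)$, the same holds with $\epsilon$ orthogonal to the features in $\mathcal S$, so that $\epsilon=r_{\mathcal S}$.*

### 4.2 Bounds Computable in Polynomial Time

One might hope to close the factor of two in Theorem 3.2 by using more information about the matrix. The next result rules this out. Rescaling a feature and inversely rescaling its coefficient changes neither the runs of BR nor $|x_i|d_i$. We therefore state the last two theorems without normalizing the columns.

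**Theorem 4.2.** *Fix $\eta\in(0,1/4)$. Given a rational matrix $\Phi$ of full column rank and a rational vector $x$ with support $\{i\}$ and $|x_i|d_i=1$, it is NP-hard to distinguish*
$$R(\Phi,x)\le\tfrac12+\eta\qquad\text{from}\qquad R(\Phi,x)\ge1-\eta.$$
*Hence, unless P = NP, there is no constant $\kappa<2$ for which a bound $L$ satisfying $L\le R\le\kappa L$ on all instances can be computed in polynomial time.*

The approximation threshold of the noise tolerance is therefore exactly two, and Theorem 3.2 attains it.

### 4.3 Gaussian Noise

If $\epsilon\sim\mathcal N(0,I)$, then $\|P\epsilon\|$ concentrates around $\sqrt m$. Theorem 3.2 thus gives recovery with high probability once $\min_{i\in\mathcal S}|x_i|d_i\ge(2+\eta)\sqrt m$ for a fixed $\eta>0$. This looks wasteful, since simply keeping the $k$ largest scores of the full model succeeds when this minimum is $3\sqrt{\log m}$. For BR, however, the order $\sqrt m$ is necessary.

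**Theorem 4.3.** *For odd $m\to\infty$, there are invertible matrices $\Phi\in\mathbb R^{m\times m}$ and vectors $x$ with support $\{i\}$ and $|x_i|d_i=\sqrt m/4$ such that, for $\epsilon\sim\mathcal N(0,I_m)$, every run of BR fails with probability at least $1/2-o(1)$.*

In the construction, the irrelevant features come in pairs. The current error in the relevant coefficient determines which member of a pair is deleted, and each such choice preserves the sign of the error. The contributions of the pairs therefore accumulate instead of cancelling.

## 5. Conclusion

We determined the optimal dependence on the smallest singular value in the recovery guarantee for Backward Regression and in the associated certificate for subset selection. We also gave an explicit bound whose approximation factor is the best attainable in polynomial time, unless P = NP.

Two questions remain open. The matrices in Theorem 4.3 are ill-conditioned, and we do not know whether the order $\sqrt m$ remains necessary under Gaussian noise when $\sigma$ is bounded below. Also, $c_\perp$ is optimal as a certificate, but a larger constant may suffice for the success of BR if $\mathcal S$ is known in advance to solve (1.1).

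## Appendix A. Proofs for Section 3

Write $\lambda=\sigma^2$ and $\tau=1-\lambda$. Fix an active set $\mathcal A\supsetneq\mathcal S$. Let $\delta_l=d_l^{\mathcal A}$ and $u_l=\pm u_l^{\mathcal A}$, with signs chosen so that $\langle u_l,\epsilon\rangle\ge0$. By (3.1), for $i\in\mathcal S$ and $j\in\mathcal A\setminus\mathcal S$,
$$z_i\le z_j\quad\Longrightarrow\quad|x_i|\delta_i\le\langle u_i+u_j,P\epsilon\rangle. \tag{A.1}$$
To prove recovery, it suffices to show that no $i\in\mathcal S$ has the smallest score in any such $\mathcal A$.

**Lemma A.1.**

(a) *For all real $a_l$, we have $\lambda\|\sum_la_lu_l\|^2\le\sum_la_l^2\delta_l^2$.*

(b) *If $w$ lies in the span of $\{u_l:l\ne j\}$, then $\delta_j\le\|u_j-w\|$.*

*Proof.* The vector $v=\sum_l a_lu_l$ lies in the column space of $\Phi_{\mathcal A}$, so $\|\Phi_{\mathcal A}^*v\|\ge\sigma\|v\|$. The entries of $\Phi_{\mathcal A}^*v$ are $\pm a_l\delta_l$, which gives (a). For (b), note that $\delta_j=|\langle\varphi_j,u_j-w\rangle|$ and $\|\varphi_j\|=1$. ∎

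Let $\rho=\langle u_i,u_j\rangle\in(-1,1)$. Part (b) gives $\delta_i^2,\delta_j^2\le1-\rho^2$. Applying part (a) to $u_i+\omega u_j$ then gives, for every real $\omega$,
$$\delta_i^2\ge\lambda(1+2\omega\rho+\omega^2)-\omega^2(1-\rho^2). \tag{A.2}$$

### A.1 Proof of Theorem 3.2

Suppose that $z_i\le z_j$. By (A.1),
$$\|P\epsilon\|\ge|x_i|\,\frac{\delta_i}{\sqrt{2(1+\rho)}}. \tag{A.3}$$
Taking $\omega=\sigma/2$ in (A.2) and completing the square yields
$$\delta_i^2\ge\lambda\left[\frac{(1+\sigma)(1+\rho)}2+\frac{(\rho+\sigma-1)^2}4\right]\ge2(1+\rho)\,c(\sigma)^2.$$
Next, Lemma A.1 gives $2\lambda(1+\rho)\le\delta_i^2+\delta_j^2\le2(1-\rho^2)$, so $1+\rho\le2-\lambda$. Since $\delta_i\ge d_i$, the fraction in (A.3) is also at least $d_i/\sqrt{2(2-\lambda)}$. Hence $\|P\epsilon\|\ge B$. This proves the recovery claim and $B\le R$.

For $i\in\mathcal S$, the perturbation $\epsilon=-x_id_i^2\psi_i$ has norm $|x_i|d_i$ and makes $z_i=0$ at the first step. Therefore $R\le\min_{i\in\mathcal S}|x_i|d_i\le\sqrt{2(2-\lambda)}\,B<2B$. ∎

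### A.2 Proof of Corollary 3.3

Every row of $G=\Phi_{\mathcal A}^*\Phi_{\mathcal A}$ has margin $G_{ii}-\sum_{j\ne i}|G_{ij}|\ge1-\mu_1>0$, so $G$ is positive definite. Eliminating an index $l$ by a Schur complement does not decrease any margin. Indeed, the new margin of row $i$ is at least
$$G_{ii}-\sum_{j\ne i,l}|G_{ij}|-|G_{il}|\,\frac{\sum_{j\ne l}|G_{lj}|}{G_{ll}},$$
and the last fraction is at most one.

The Schur complement $\begin{pmatrix}a&g\\g&b\end{pmatrix}$ onto $\{i,j\}$ therefore satisfies $\min(a,b)-|g|\ge1-\mu_1$. Its inverse is the Gram matrix of $\psi_i^{\mathcal A}$ and $\psi_j^{\mathcal A}$, so $|\rho|=|g|/\sqrt{ab}$ and $\delta_i^2=a(1-\rho^2)$. Thus
$$\frac{\delta_i^2}{1+\rho}\ge a(1-|\rho|)\ge\min(a,b)-|g|\ge1-\mu_1,$$
and (A.3) proves the claim.

For optimality, take two unit features with inner product $\mu_1$ and $x=(1,0)$. The distance from $\varphi_1$ to the bisector of the two features is $\sqrt{(1-\mu_1)/2}$, and BR fails just beyond it. ∎

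### A.3 Proof of Theorem 3.4

We need one scalar estimate.

**Lemma A.2.** *Let $W=\lambda(1+c_\perp^{-2})$ and $\omega=2/W-1/2$. Then $2\le W\le4$, $\ 0\le\omega\le1/2$ and $\omega^2\le18\lambda/25$.*

*Proof.* Let $Q=1+s-s^2\ge1$. From (3.2),
$$WQ=4-4s+3s^2+s^3-3s^4+s^5=2Q+(1-s)^3(2-s^2).$$
This gives the first two claims. If $s\ge1/2$, then $\lambda\ge3/8$, so $18\lambda/25>1/4\ge\omega^2$. If $s\le1/2$, then
$$2WQ\left(\frac\omega s-1\right)=s-7s^2+s^3+5s^4-2s^5\le s-5s^2\le\frac1{20}.$$
As $2WQ\ge4$, we get $\omega\le81s/80$. Since $\lambda\ge3s^2/2$ in this case, $\omega^2\le27s^2/25\le18\lambda/25$. ∎

Put $\epsilon=r_{\mathcal S}$. Then $y=\Phi x+\epsilon$, and $P\epsilon$ is orthogonal to every feature in $\mathcal S$. We show that any failure of the conclusions forces $\|P\epsilon\|\ge c_\perp\min_{i\in\mathcal S}|x_i|$.

**Step 1: one irrelevant feature is active.** Let $\mathcal A=\mathcal S\cup\{j\}$, and suppose that $z_i\le z_j$ for some $i\in\mathcal S$. The projection of $\epsilon$ onto the active span is a multiple of $u_j$. Hence (A.1) gives $|x_i|\delta_i\le(1+\rho)\|P\epsilon\|$.

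Apply (A.2) with $\omega=s$. Since $\lambda=s^2(2-s)$ and $c_\perp^2=s^2(1+s-s^2)/(2-s)$, comparing coefficients of $\rho$ shows that
$$\delta_i^2\ge\lambda(1+2s\rho+s^2)-s^2(1-\rho^2)=c_\perp^2(1+\rho)^2+\frac{s^2(1-s)^2}{2-s}(\rho+s-1)^2.$$
Therefore $\|P\epsilon\|\ge c_\perp|x_i|$.

**Step 2: at least two irrelevant features are active.** Suppose that $i\in\mathcal S$ has the smallest score, and take distinct $j,l\in\mathcal A\setminus\mathcal S$. In this step, set
$$\bar u=\frac{u_j+u_l}2,\qquad v=\frac{u_j-u_l}2,\qquad \rho=\langle u_i,\bar u\rangle,\qquad F=\|v\|^2=1-\|\bar u\|^2,$$
and $X=\|u_i+\bar u\|^2=2+2\rho-F$.

The component of $u_i+\bar u$ along $\varphi_i$ has length $\delta_i$, and $P\epsilon\perp\varphi_i$. Averaging (A.1) over $j$ and $l$ therefore gives
$$|x_i|\delta_i\le\sqrt{X-\delta_i^2}\ \|P\epsilon\|. \tag{A.4}$$

Apply Lemma A.1(b) to
$$u_j-\tfrac16u_l-\tfrac56\rho u_i=\tfrac56(\bar u-\rho u_i)+\tfrac76v,$$
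and to the same expression with $j$ and $l$ exchanged. When the squares are added, the cross terms cancel:
$$\delta_j^2+\delta_l^2\le\tfrac{25}{18}(1-F-\rho^2)+\tfrac{49}{18}F\le\tfrac{25}{18}(1-\rho^2+F).$$
Now take $\omega$ from Lemma A.2 and apply Lemma A.1(a) to $u_i+\omega\bar u$. Using $\omega^2\le18\lambda/25$ and $0\le\omega\le1/2$, we obtain
$$\begin{aligned}
\frac{\delta_i^2}\lambda&\ge1+2\omega\rho+\omega^2(1-F)-\frac{1-\rho^2+F}4\\
&=\frac{1+2\omega}4X+\frac{(\rho+2\omega-1)^2}4+F\omega\left(\frac12-\omega\right)\ \ge\ \frac XW.
\end{aligned}$$
Thus $X-\delta_i^2\le\delta_i^2/c_\perp^2$, and (A.4) gives $\|P\epsilon\|\ge c_\perp|x_i|$. Steps 1 and 2 together show that BR returns $\mathcal S$.

**Step 3: global optimality.** Suppose that $\mathcal T\ne\mathcal S$ has size $k$ and $\|r_{\mathcal T}\|\le\|r_{\mathcal S}\|$. Let $I=\mathcal S\setminus\mathcal T$, $J=\mathcal T\setminus\mathcal S$ and $h=|I|=|J|$. Step 1 excludes $h=1$, so assume $h\ge2$.

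Let a tilde denote projection orthogonal to the features in $\mathcal S\cap\mathcal T$. The Gram matrix of $\tilde\Phi_{I\cup J}$ is $\lambda$ times the identity plus a positive semidefinite matrix $K$ whose diagonal entries are at most $\tau$. For unit vectors $a$ and $b$ supported on $I$ and $J$ respectively, we have
$$a^*Ka\le h\tau,\qquad b^*Kb\le h\tau,\qquad|a^*Kb|^2\le(a^*Ka)(b^*Kb).$$
So the absolute cosine between $\tilde\Phi_Ia$ and $\tilde\Phi_Jb$ is at most $h\tau/(\lambda+h\tau)$.

Write $\tilde y=f+\epsilon$, where $f=\tilde\Phi_Ix_I$ is orthogonal to $\epsilon$. Since $\|r_{\mathcal T}\|\le\|\epsilon\|$, some unit vector $w$ in the span of $\tilde\Phi_J$ satisfies $\langle w,f+\epsilon\rangle\ge\|f\|$. Let $\rho$ be the absolute cosine between $w$ and $f$. Then $(1-\rho)\|f\|\le\sqrt{1-\rho^2}\,\|P\epsilon\|$, and hence
$$\|P\epsilon\|\ge\frac{\operatorname{dist}(f,\mathbb Rw)}{1+\rho}\ge\frac{\sigma\|x_I\|}{1+\rho}\ge\frac{\sigma\sqrt h}{1+\rho}\min_{i\in\mathcal S}|x_i|.$$

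We claim that $(1+\rho)^2\le h(1+\tau)$. This is immediate for $h\ge4$. For $h=2$ and $h=3$, it follows from $\rho\le h\tau/(\lambda+h\tau)$ and, respectively,
$$2(1+\tau)^3-(1+3\tau)^2=(1-\tau)^2(1+2\tau)\ge0,$$
$$3(1+\tau)(1+2\tau)^2-(1+5\tau)^2=2+5\tau-\tau^2+12\tau^3\ge0.$$
Finally, $1+\tau\le W-\lambda=\lambda/c_\perp^2$ by Lemma A.2. Thus $\sigma\sqrt h/(1+\rho)\ge c_\perp$, which contradicts the hypothesis. ∎

## Appendix B. Proofs for Section 4

### B.1 Proof of Theorem 4.1

Keep $\lambda=\sigma^2$ and $\tau=1-\lambda$. Let $a\in[\lambda,1]$ and $m=k+1\ge3$. Define $\varphi_l=(\sigma e_l,b_l)\in\mathbb R^m\times\mathbb R^2$, where
$$b_1=(\sqrt{a-\lambda},\sqrt{1-a}),\qquad b_2=\dots=b_k=(0,\sqrt\tau),\qquad b_m=(\sqrt\tau,0).$$
These columns have unit norm. Their Gram matrix is $\lambda$ times the identity plus a positive semidefinite matrix of rank at most two, so $\sigma_{\min}(\Phi)=\sigma$. Let $x$ be the indicator vector of $\mathcal S=\{1,\dots,k\}$.

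Project out $\varphi_2,\dots,\varphi_k$. This leaves $\varphi_m$ unchanged and maps $\varphi_1$ to a vector $f$ with
$$\|f\|^2=1-(1-a)\frac{(k-1)\tau}{\lambda+(k-1)\tau},\qquad\langle f,\varphi_m\rangle=\sqrt{(a-\lambda)\tau}.$$
As $k\to\infty$, we have $\|f\|^2\to a$. This includes the case $\tau=0$, where $a=1$. The angle $\vartheta$ between $f$ and $\varphi_m$ satisfies $\cos\vartheta\to\rho=\sqrt{(a-\lambda)\tau/a}$.

Take $\epsilon$ in the plane spanned by $f$ and $\varphi_m$. Deleting feature $m$ leaves the residual norm $\operatorname{dist}(f+\epsilon,\mathbb Rf)$, while deleting feature $1$ leaves $\operatorname{dist}(f+\epsilon,\mathbb R\varphi_m)$. If $f+\epsilon$ lies just beyond the bisector of the angle, then $\mathcal S$ is not optimal and every run of BR fails.

For part 1, the distance from $f$ to the bisector is $\|f\|\sin(\vartheta/2)\to\sqrt{a(1-\rho)/2}$. Choose $a=\sigma(1+\sigma)/2\in[\lambda,1]$. Then $\rho=1-\sigma$, and the limit is $c(\sigma)$.

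For part 2, take $\epsilon\perp f$, so that $\epsilon$ is orthogonal to all features in $\mathcal S$. The bisector is reached at distance $\|f\|\tan(\vartheta/2)\to\sqrt{a(1-\rho)/(1+\rho)}$. Choose $a=s(1+s-s^2)$. This is admissible because $a-\lambda=s(1-s)$ and $1-a=(1-s)^2(1+s)$. Since $\tau=(1-s)(1+s-s^2)$, we get $\rho=1-s$, and the limit is $c_\perp(\sigma)$. ∎

### B.2 Proof of Theorem 4.2

We reduce from 3SAT. Consider a formula with $p$ variables. Let $q$ be a large integer depending only on $\eta$, and put $\alpha=1/q$. We use the following distinct standard basis vectors:

- one vector $e_0$;
- a vector $f_v$ for each variable $v$;
- a vector $e_{C,a}$ for each clause $C$ and each $1\le a\le9q^2$;
- a vector $h_j$ for each feature $j\ne0$ defined below.

For the two literals of $v$, put $g_v=qpf_v+e_0$ and $g_{\neg v}=qpf_v-e_0$. Define $\psi_0=e_0$ and $\psi_j=b_j+\alpha^2h_j$, where $b_j$ ranges over three families:

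- *literal vectors* $g_\ell$, one for each literal $\ell$;
- *occurrence vectors* $e_{C,a}+2g_\ell$, one for each $C$, $a$ and $\ell\in C$;
- *witness vectors* $e_{C,a}+\alpha e_0$, one for each $C$ and $a$.

The $\psi_j$ are linearly independent. Let $\Psi$ have them as columns, and set $\Phi=\Psi(\Psi^*\Psi)^{-1}$. This matrix is rational, is computable in polynomial time, and satisfies $\Phi^+=\Psi^*$. Let $\mathcal S=\{0\}$ and $x_0=1$, so that $x_0d_0=1$.

**Satisfiable formulas.** Fix a satisfying assignment. Let $s_v=1$ for true variables and $s_v=-1$ for false ones, and set
$$w=e_0-\frac1{qp}\sum_vs_vf_v,\qquad\theta=\frac{1+\eta}2,\qquad\epsilon=-\theta w.$$
Then $\|w\|\le1+\alpha$. Let $\beta_j=\langle\psi_j,w\rangle$, and let $D$ consist of the literal and occurrence features whose literal is true. We have $\beta_j=0$ on $D$, and $\beta_j\in\{\alpha,\pm2,\pm4\}$ for all other $j\ne0$.

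The least-squares coefficients in the full model are $1-\theta$ for feature $0$ and $-\theta\beta_j$ for the others. Deleting a feature with coefficient zero leaves all other coefficients unchanged. So BR first deletes exactly $D$. Let $\mathcal A$ be the remaining set.

For $j\in\mathcal A\setminus\{0\}$, the vector $b_j-\beta_je_0$ equals $e_{C,a}$, $g_\ell$ or $e_{C,a}+2g_\ell$, where $\ell$ is a true literal. Each clause $C$ contains a true literal $\ell'$, and $e_{C,a}=(e_{C,a}+2g_{\ell'})-2g_{\ell'}$. Hence $b_j-\beta_je_0$ is a combination of $\{b_l\}_{l\in D}$ whose coefficients have absolute sum at most five. Subtracting the same combination of $\{\psi_l\}_{l\in D}$ from $\psi_j$ shows that
$$\|\psi_j^{\mathcal A}\|\le|\beta_j|+6\alpha^2\le|\beta_j|(1+6\alpha).$$
Therefore $z_j\ge\theta/(1+6\alpha)$.

On the other hand, $\langle\psi_0^{\mathcal A},w\rangle=1$, so $\|\psi_0^{\mathcal A}\|\ge1/\|w\|$ and $z_0\le(1-\theta)(1+\alpha)$. For $q$ large enough, BR deletes feature $0$ next, and $\|\epsilon\|\le1/2+\eta$.

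**Unsatisfiable formulas.** Suppose that for some $\epsilon$, a run deletes feature $0$ from an active set $\mathcal A$. By (3.1), $z_0\ge d_0^{\mathcal A}-\|\epsilon\|$, and every other score is at most $\|\epsilon\|$. If $d_0^{\mathcal A}\ge2$, this already gives $\|\epsilon\|\ge1$. We may therefore assume that
$$\operatorname{dist}\big(e_0,\operatorname{span}\{\psi_j:j\notin\mathcal A\}\big)>1/2. \tag{B.1}$$

No two deleted occurrence features carry opposite literals. Otherwise, a quarter of the difference of their vectors $\psi_j$ would lie within $\sqrt{2+2\alpha^4}/4\le1/2$ of $e_0$, contradicting (B.1). Since the formula is unsatisfiable, some clause $C$ has no deleted occurrence feature.

If $N\ge1$ witnesses of $C$ have been deleted, then $q$ times the average of their vectors $\psi_j$ lies within $q\sqrt{2/N}$ of $e_0$. By (B.1), $N<8q^2$. So at least $q^2$ witnesses of $C$ are active.

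For these active witnesses, the vectors $v_j=\psi_j-\alpha e_0$ have norm at least one. They are orthogonal to each other, to $e_0$, and to all deleted $\psi_l$. Thus $\psi_j^{\mathcal A}=v_j+\alpha\psi_0^{\mathcal A}$ is an orthogonal decomposition, and
$$z_j\le\frac{|\langle v_j,\epsilon\rangle|}{\|v_j\|}+\alpha\|\epsilon\|.$$
By Bessel's inequality, one of these scores is at most $2\alpha\|\epsilon\|$. It follows that $1-\|\epsilon\|\le z_0\le2\alpha\|\epsilon\|$. Hence $R\ge1/(1+2\alpha)\ge1-\eta$ for $q$ large enough. ∎

### B.3 Proof of Theorem 4.3

Let $m=2p+1$, and let $e_0,e_1,\dots,e_p,h_1,\dots,h_p$ be an orthonormal basis of $\mathbb R^m$. For $\zeta>0$, let $\Phi$ be the inverse of the matrix with rows
$$\psi_0=e_0,\qquad\psi_{b,\pm}=\pm e_b+e_0/\sqrt p+\zeta h_b\quad(1\le b\le p).$$
Set $\mathcal S=\{0\}$ and $x_0=\sqrt m/4$, and note that $d_0=1$. Write $\epsilon_b=\langle e_b,\epsilon\rangle$, and let $a_1\le\dots\le a_p$ be the ordered values of $|\epsilon_1|,\dots,|\epsilon_p|$.

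**A likely event.** Let $E$ be the event that $a_1>0$ and

1. $0<-\epsilon_0<x_0$;
2. $-\epsilon_0+p^{-1/2}\sum_{l\le t}a_l>\sqrt2\,a_{t+1}$ for all $0\le t<p$;
3. $p^{-1/2}\sum_{l\le p}a_l>2x_0$.

We claim that $\Pr(E)\to1/2$. The probability that $p^{-1/10}<-\epsilon_0<x_0$ tends to $1/2$. Condition 3 holds with probability tending to one by the law of large numbers, as $\sqrt{2/\pi}>1/\sqrt2$.

For condition 2, let $t_0=\lceil p^{7/8}\rceil$. The density of $|\epsilon_1|$ at zero is $\sqrt{2/\pi}\in(2/3,1)$. By Chebyshev's inequality for binomial counts and the Gaussian tail bound, with probability tending to one,
$$a_{t_0}\ge p^{-1/8},\qquad a_{2t_0}\le3p^{-1/8},\qquad a_p\le\log p.$$
For large $p$, condition 2 then follows from $-\epsilon_0>p^{-1/10}$ when $t<2t_0$. When $t\ge2t_0$, it follows from $p^{-1/2}\sum_{l\le t}a_l\ge p^{1/4}$. This proves the claim.

**Reduction to a limit.** We show that for each $\epsilon\in E$, every run fails for all sufficiently small $\zeta$. By Fatou's lemma, some deterministic $\zeta>0$ then gives a failure probability of at least $\Pr(E)-1/p$, which proves the theorem.

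Suppose instead that successful runs exist along a sequence $\zeta\to0$. There are finitely many deletion orders, so we may assume that all these runs use the same one. Put $\xi=x_0/\sqrt p$. We prove by induction on $t\le p$ that the first $t$ deleted features are $\{(b,\operatorname{sign}\epsilon_b):b\in T\}$ for a set $T$ of size $t$, and that
$$\nu_t:=\frac{-\sqrt p\,\epsilon_0+\sum_{b\in T}|\epsilon_b|}{p+t}<\xi. \tag{B.2}$$
For $t=0$, this is condition 1. For $t=p$, it contradicts condition 3. It therefore remains to prove the induction step.

**Induction step.** Assume the statement for some $t<p$. At $\zeta=0$, the deleted vectors are linearly independent, and
$$\psi_0^{\mathcal A}=\frac{p\,e_0-\sqrt p\sum_{b\in T}\operatorname{sign}(\epsilon_b)e_b}{p+t},\qquad\|\psi_0^{\mathcal A}\|^2=\frac p{p+t}.$$
For $b\in T$, the surviving member of the pair has projected vector $2\psi_0^{\mathcal A}/\sqrt p$. For $b\notin T$, the projected vectors are $\pm e_b+\psi_0^{\mathcal A}/\sqrt p$. All of these are non-zero, so the scores (3.1) converge as $\zeta\to0$ to
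$$\begin{aligned}
&\sqrt{p+t}\,(\xi-\nu_t)&&\text{for feature }0,\\
&\sqrt{p+t}\,\nu_t&&\text{for the survivor of a pair }b\in T,\\
&\sqrt{\tfrac{p+t}{p+t+1}}\,|{\pm\epsilon_b}-\nu_t|&&\text{for }(b,\pm)\text{ with }b\notin T.
\end{aligned}$$
The next deleted feature must minimize these limits, and it is not feature $0$ because the runs succeed.

Some $b\notin T$ has $|\epsilon_b|\le a_{t+1}$, and so supplies a limiting score of at most $\max(a_{t+1},\nu_t)$. By condition 2, this is strictly smaller than $\sqrt{p+t}\,\nu_t$. The next deletion therefore comes from a pair $b\notin T$. Since $\nu_t>0$ and $\epsilon_b\ne0$, the deleted member is $(b,\operatorname{sign}\epsilon_b)$.

Comparing its score with that of feature $0$ gives
$$|\nu_{t+1}-\nu_t|=\frac{\big||\epsilon_b|-\nu_t\big|}{p+t+1}\le\frac{\xi-\nu_t}{\sqrt{p+t+1}}<\xi-\nu_t.$$
Hence $\nu_{t+1}<\xi$, which is the sign rule of Leamer (1975) in this setting. This establishes (B.2) for $t+1$ and completes the proof. ∎
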